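# Double Q-learning Without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Double Q-learning relies on a discount factor smaller than one, which forces the two value functions together. Many episodic tasks have no discounting and admit policies that never terminate. We prove that Double Q-learning converges with probability one in every finite stochastic shortest path problem. The result allows arbitrary asynchronous sampling and rewards of finite variance, and it needs no projection or boundedness assumption. It holds when the learning rates of each state action pair are nonincreasing, nonsummable and $o(n^{-1/2})$. We show that the algorithm can diverge with rates $\theta n^{-1/2}$, however small $\theta>0$ is, and also with square-summable rates that are not monotone. Q-learning converges in both of these cases.

## 1 Introduction

Double Q-learning was introduced by van Hasselt [1] to counter the overestimation of Q-learning [2]. It keeps two tables $Q^A$ and $Q^B$. After a transition from $(s,a)$ to $s'$ with reward $r$, a coin selects one of them. If it selects $Q^A$, the update is

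$$Q^A(s,a)\leftarrow Q^A(s,a)+\alpha\big(r+\gamma Q^B(s',a^*)-Q^A(s,a)\big),\qquad a^*\in\arg\max_{a'}Q^A(s',a').\tag{1}$$

The update of $Q^B$ is symmetric and uses a maximizer $b^*$ of $Q^B(s',\cdot)$. The aim is to solve

$$Q^*(s,a)=E\{r+\gamma\max_{a'}Q^*(s',a')\mid s,a\}.\tag{2}$$

We consider finite Markov Decision Processes (MDPs) that may have a terminal state $\partial$, where all values are zero. A deterministic stationary policy is *proper* if it reaches $\partial$ with probability one from every state. An MDP with $\gamma=1$ is a *stochastic shortest path problem* (SSP) if a proper policy exists and, under each improper policy, the expected $n$-step return from some state tends to $-\infty$. Bertsekas and Tsitsiklis [3] proved that in an SSP, as for $\gamma<1$, the optimal value function is the unique solution of the Bellman equation and value iteration converges to it from every starting point. Both test problems of [1], roulette and the grid world, become SSPs with improper policies when $\gamma=1$.

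For Q-learning in SSPs, Tsitsiklis [4] proved convergence on the condition that the iterates are bounded. Boundedness was obtained under extra assumptions in [4, 5]. Yu and Bertsekas [6] proved it in general, for all learning rates with $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$.

For Double Q-learning, Theorem 1 of [1] gives convergence under these rate conditions when $\gamma<1$. Later work gave finite-time bounds [7, 8], an analysis of the asymptotic mean-squared error [9], and bounds for a variant that updates both tables at once [10]. All of these results assume discounting. For instance, the complexity bound in [8] grows as $(1-\gamma)^{-7}$. The arguments in [1, 7, 8] rest on a contraction of $Q^A-Q^B$ by the factor $\gamma$, which is lost at $\gamma=1$. The arguments in [4, 6] use that the Q-learning update is monotone in the table, and (1) is not. We know of no earlier convergence theorem for Double Q-learning in general SSPs.

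**Contributions** Theorem 1 extends the convergence theorem of [1] to all SSPs, for nonincreasing learning rates. For every $\gamma\le1$ it also accepts rates $o(n^{-1/2})$ that are not square-summable, and it allows a separate visit counter for each table. Theorem 2 shows that for $\gamma=1$ monotonicity cannot be dropped and $o(n^{-1/2})$ cannot be replaced by $O(n^{-1/2})$. In particular, the rates $n^{-\omega}$ with $0<\omega\le1$ guarantee convergence in all SSPs, for all initial tables and all sampling rules that visit every pair infinitely often, if and only if $\omega>1/2$.

Section 2 gives two deterministic lemmas. Section 3 states and proves the convergence theorem, and Section 4 constructs the counterexamples. Section 5 compares the results with Q-learning, and Section 6 concludes.

## 2 Estimating Costs with Two Tables

Let $X$ be the set of nonterminal state action pairs, and write $\mathbf 1=(1,1)$.

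### 2.1 Positive Costs

We first apply potential-based shaping [11], which amounts to a shift of the tables [12]. The potential is used only in the analysis.

**Lemma 1.** *Suppose that $\gamma<1$ or that the MDP is an SSP. There is a function $h$ on the states, with $h(\partial)=0$, such that the cost $c=h(s)-r-\gamma h(s')$ has mean $\bar c(x)>0$ for every $x=(s,a)\in X$.*

*Proof.* If $\gamma<1$, let $h$ be a large constant on the nonterminal states.

If $\gamma=1$, put $V^*(s)=\max_aQ^*(s,a)$ and consider the MDP restricted to the maximizing actions. A policy in this MDP with transition matrix $P$ has $n$-step return $V^*-P^nV^*$. This is bounded, so the policy is proper. Applying [3] to the restricted MDP with all rewards equal to one gives a function $H$ with $H(\partial)=0$ and $H(s)\ge1+E\{H(s')\mid s,a\}$ for every maximizing $a$. For $h=V^*+\epsilon H$ we get

$$\bar c(s,a)=V^*(s)-Q^*(s,a)+\epsilon\big(H(s)-E\{H(s')\mid s,a\}\big),$$

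which is positive for all pairs when $\epsilon>0$ is small. $\square$

After rescaling the rewards and tables, we may assume $\bar c\ge1$. Define $J^i(s,a)=h(s)-Q^i(s,a)$ for $i\in\{A,B\}$, and regard $J(x)=(J^A(x),J^B(x))$ as a point in the plane. The actions $a^*$ and $b^*$ now minimize $J^A(s,\cdot)$ and $J^B(s,\cdot)$. Define the *output* of a state by

$$Y(s)=\big(J^B(s,a^*),\,J^A(s,b^*)\big),\qquad Y(\partial)=(0,0).\tag{3}$$

An update moves one coordinate of $J(x)$ toward the same coordinate of $c\mathbf 1+\gamma Y(s')$.

### 2.2 The Double Estimator

The proof in [1] uses a case distinction to bound the difference between the two coordinates of $Y(s)$. The same cases also locate these coordinates.

**Lemma 2.** *For every nonterminal $s$ there is an action $a$ such that*

$$\max_iY^i(s)=\max_iJ^i(s,a)\qquad\text{and}\qquad\min_iY^i(s)\ge\min_iJ^i(s,a).$$

*Proof.* If $J^A(s,b^*)\le J^B(s,a^*)$, then $J^A(s,a^*)\le J^A(s,b^*)\le J^B(s,a^*)$, and we take $a=a^*$. Otherwise $J^B(s,b^*)\le J^B(s,a^*)<J^A(s,b^*)$, and we take $a=b^*$. $\square$

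For positive tables, the output therefore never increases the largest ratio between two coordinates, and adding a positive cost reduces that ratio. This effect will replace discounting.

## 3 Undiscounted Double Q-learning

We allow arbitrary asynchronous sampling. Let $\mathcal F_t$ be the information available before the sample at time $t$ is drawn. Each step proceeds as follows.

1. A pair $x_t$, rates $\alpha^A_t,\alpha^B_t\in[0,1]$, and the tie-breaking in (3) are chosen in any $\mathcal F_t$-measurable way.
2. Conditionally on $\mathcal F_t$, a reward and next state $(r_t,s_t')$ are drawn from the law of $x_t$, and $I_t\in\{A,B\}$ is drawn by an independent fair coin.
3. Table $I_t$ is updated at $x_t$ as in (1), with rate $\alpha_t^{I_t}$.

This includes learning along trajectories under any exploration policy, with restarts after termination. The fair coin is the case treated in the proof in [1]. We write

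$$\alpha_t=\tfrac12(\alpha_t^A+\alpha_t^B),\quad\beta_t=\tfrac12(\alpha_t^A-\alpha_t^B),\quad\zeta_t=\beta_t^2/\alpha_t,\quad\eta_t=\alpha_t/2,\quad\lambda_t^i=\alpha_t^i1\{I_t=i\},$$

with $0/0=0$. The conditional means of $\lambda^A_t$ and $\lambda^B_t$ are $\eta_t\pm\beta_t/2$, and $\lambda_t^i\le2\alpha_t$. Let $\alpha(x,n)$ be the value of $\alpha_t$ at the $n$th visit to $x$. For tables, $|\cdot|$ denotes the largest absolute entry.

### 3.1 Convergence in the Limit

We need a lemma on running averages. It is of a standard kind and combines the window criterion of Kushner and Clark [13] with truncation. We use Freedman's inequality [14] in the following form. If a martingale starts at zero and has increments bounded by $b$, then the probability that its absolute value reaches $pb$ while its conditional variances sum to at most $V$ is at most $2(eV/(pb^2))^p$.

**Lemma 3.** *Let $(\mathcal G_n)$ be a filtration and let $\lambda_n\in[0,1]$ be $\mathcal G_n$-measurable with $\sum\lambda_n=\infty$. Let $\varepsilon_n$ be $\mathcal G_{n+1}$-measurable with $E\{\varepsilon_n|\mathcal G_n\}=0$ and $P(|\varepsilon_n|>u\,|\,\mathcal G_n)\le P(\Xi>u)$ for all $u$, where $E\{\Xi^2\}<\infty$. Put*

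$$w_{n+1}=(1-\lambda_n)w_n+\lambda_n\varepsilon_n.$$

*Then $w_n\to0$ almost surely on each of the events $\{\sum\lambda_n^2<\infty\}$ and $\{\sqrt n\lambda_n\to0\}$. If $\Xi$ is bounded, the same holds on $\{\lambda_n=O(n^{-\omega})\}$ for every $\omega>0$.*

*Proof.* Call an interval $[m,k]$ a window if $\sum_{n=m}^k\lambda_n\le2$. Let $W_m$ be the largest value of $|\sum_{n=m}^k\lambda_n\varepsilon_n|$ over windows that start at $m$. On a window, summation by parts gives

$$|w_{k+1}|\le|w_m|\prod_{n=m}^k(1-\lambda_n)+2W_m.$$

The indices can be split into consecutive windows whose rates sum to at least one. Hence it suffices to show $W_m\to0$. On the first event this holds because the martingale $\sum\lambda_n\varepsilon_n$ converges.

For the second event, fix $b>0$ and put

$$\varepsilon_n'=\varepsilon_n1\{|\varepsilon_n|\le b\sqrt n/2\},\qquad D_n=\min(\lambda_n,n^{-1/2})\,(\varepsilon_n'-E\{\varepsilon_n'|\mathcal G_n\}).$$

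Then $|D_n|\le b$, and the conditional variances on a window starting at $m$ sum to $O(m^{-1/2})$. By Freedman's inequality with $p=4$, some such window has $|\sum D_n|\ge4b$ with probability $O(m^{-2})$. Since $E\{\Xi^2\}<\infty$, we have $\varepsilon'_n=\varepsilon_n$ eventually and $E\{\varepsilon_n'|\mathcal G_n\}\to0$. The Borel–Cantelli lemma now gives $\limsup W_m\le4b$, and $b$ is arbitrary.

For the last event, repeat this argument with $D_n=\min(\lambda_n,n^{-\omega/2})\varepsilon_n$ and $p=4/\omega$. Here $|D_n|\le b$ for all large $n$. $\square$

**Theorem 1.** *Assume the following, where conditions 3–5 are to hold with probability one.*

1. *The MDP is finite and its rewards have finite variance.*
2. *Either $\gamma\in[0,1)$, or $\gamma=1$ and the MDP is an SSP.*
3. *Every pair $x$ is visited infinitely often and $\sum_n\alpha(x,n)=\infty$. Moreover, $\sum_n\alpha(x,n)^2<\infty$ or $\sqrt n\,\alpha(x,n)\to0$.*
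4. *$\sum_t\zeta_t<\infty$.*
5. *If $\gamma=1$, then $\alpha(x,n)$ is nonincreasing in $n$ for every $x$.*

*Then, from any initial tables, $Q^A_t$ and $Q^B_t$ converge to $Q^*$ with probability one.*

Condition 4 is automatic when both tables use the same rate, so the discounted theorem of [1] is a special case. The experiments in [1] use separate counters instead: $\alpha^i_t=(1+n^i)^{-\omega}$, where $n^i$ counts the earlier updates of table $i$ at $x_t$. These rates satisfy conditions 3–5 when $\omega\in(1/2,1]$ and every pair is visited infinitely often. Indeed, at the $n$th visit $n^i=n/2+O(\sqrt{n\log n})$ almost surely, so $\zeta_t=O(n^{-1-\omega}\log n)$.

*Proof.* As in [4], we begin by subtracting the averaged reward noise. Since $\alpha_t^i\ge\alpha_t-|\beta_t|\ge(\alpha_t-\zeta_t)/2$, the conditional Borel–Cantelli lemma shows that $\sum\lambda_t^i=\infty$ along the visits to each pair. Let $w^i_t(x)$ be the running average of $c_t-\bar c(x)$ along the visits to $x$, with rates $\lambda^i_t$ and initial value zero. Lemma 3, with the current coin included in $\mathcal G_n$, gives $w_t\to0$. The shifted tables $z_t=J_t-w_t$ satisfy

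$$z^i_{t+1}(x_t)=(1-\lambda_t^i)z_t^i(x_t)+\lambda_t^iT_t^i,\qquad T_t=\bar c(x_t)\mathbf 1+\gamma Y_t(s_t').\tag{4}$$

If $\gamma<1$, induction in (4) bounds $|z_t|$ by the larger of $|z_0|$ and $(\max\bar c+\sup_u|w_u|)/(1-\gamma)$. For $\gamma=1$ we prove in Section 3.2 that $z_t$ is bounded almost surely. Here we deduce convergence from boundedness.

Fix $x$ and a linear function $l$ on $\mathbb R^2$, and put $Z_t=l(z_t(x))$. At a visit to $x$,

$$Z_{t+1}=(1-\eta_t)Z_t+\eta_t\big(E\{l(T_t)|\mathcal F_t\}+\varepsilon_t\big)+e_t.$$

Here $\varepsilon_t$ has conditional mean zero, $|\varepsilon_t|\le N_t$ and $|e_t|\le|\beta_t|N_t$, where $N_t$ is a constant multiple of $1+|z_t|+|J_t|$. Applying Lemma 3 to $\varepsilon_t1\{N_t\le k\}$ for every integer $k$ shows that the running average of $\varepsilon_t$ vanishes. The contribution of the terms $e_t$ also vanishes, because $|\beta_t|\le\epsilon\eta_t+\zeta_t/\epsilon$ for every $\epsilon>0$. Therefore

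$$\limsup_t l(J_t(x))\le\limsup_t l\Big(\bar c(x)\mathbf 1+\gamma\sum_sP(s|x)Y_t(s)\Big).\tag{5}$$

For $\kappa>1$, let

$$L=\max_{x,\ i\ne j}\ \limsup_t\big(J_t^i(x)-\kappa J_t^j(x)\big).$$

By Lemma 2, $\limsup_t(Y^i_t(s)-\kappa Y^j_t(s))\le\max(L,0)$ for every $s$. Since $\bar c\ge1$, inequality (5) gives $L\le1-\kappa+\max(L,0)$, and so $L\le0$. Letting $\kappa\downarrow1$ along a sequence and using boundedness, we obtain $J_t^A-J_t^B\to0$.

It follows that $Y_t^A(s)=\min_aJ_t^A(s,a)+o(1)$. Let $\mathcal T$ be the Bellman operator for the costs $\bar c$. Let $\overline J$ and $\underline J$ be the entrywise upper and lower limits of $J^A_t$. Taking $l(u,v)=\pm u$ in (5) gives $\overline J\le\mathcal T\overline J$ and $\underline J\ge\mathcal T\underline J$. The operator $\mathcal T$ is monotone, and its iterates converge to $J^*=h-Q^*$ from every starting point. Hence $\overline J\le J^*\le\underline J$. $\square$

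### 3.2 Boundedness

Let $\gamma=1$. A nonincreasing square-summable sequence is $o(n^{-1/2})$, so conditions 3 and 5 give $\sqrt n\,\alpha(x,n)\to0$. Below, $C$ denotes constants that depend only on the MDP and may change between occurrences.

The coin creates noise in proportion to the size of the tables, whereas the costs provide a drift of constant size. We control this noise by enclosing the points $z_t(x)$ in a thin ellipse. The curvature of the ellipse supplies an additional drift, proportional to the squared update. Quadratic dissipation of this kind is familiar from averaging dynamics [15].

Fix a proper policy $\pi$. Let $\tau(x)$ be the expected time to termination when starting with $x$ and then following $\pi$. Put $\tau^\pi(s)=\tau(s,\pi(s))$ and $\tau^\pi(\partial)=0$. Let $\rho_t^i(x)$ be the running average of $\tau^\pi(s_t')$ along the visits to $x$, with rates $\lambda^i_t$ and initial value zero. Then $0\le\rho^i_t(x)\le\max\tau$, and $\rho^i_t(x)\to\tau(x)-1$ by Lemma 3.

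Set $\Lambda=8\max\tau+6$. For a scale $K\ge1$, define a Euclidean norm, a center and a weight by

$$\|(u,v)\|^2=\frac{(u-v)^2+(u^2+v^2)/\Lambda^2}{K^2},\qquad\mathbf e=2\Lambda K\mathbf 1,\qquad\chi_K(t)=\zeta_t+\alpha_t^2\min(1,K\alpha_t).$$

Let $\sigma$ be a stopping time, and work on the event $\{\sigma<\infty,\ |z_\sigma|\le K\}$. Put

$$\phi_t(x)=\|z_t(x)-\mathbf e\|^2,\qquad m_t=\max\Big(16,\ \max_{\sigma\le u\le t,\ x\in X}\phi_u(x)\Big).$$

Then $m_\sigma=16$. Given $\delta\in(0,1]$, call a time $t\ge\sigma$ *regular* if

$$\alpha_t\le\delta,\qquad|w_t|\le\delta,\qquad\rho_t^i(x)\le\tau(x)-\tfrac34\ \text{ for all }i,x,\qquad\sum_{u=\sigma}^t\chi_K(u)\le\delta.\tag{6}$$

Let $\nu$ be the first $t\ge\sigma$ that is not regular or has $m_t>25$. It is a stopping time.

**Lemma 4.** *There are $\delta$ and $K_0$, depending only on the MDP, such that the following hold for $K\ge K_0$.*

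*(a) For finite $t\in[\sigma,\nu]$, all entries of $z_t$ are at most $\Lambda K$. If also $m_t\le25$, then $|z_t|\le3\Lambda K$.*

*(b) $P(\nu<\infty,\ m_\nu>25\mid\mathcal F_\sigma)\le1/2$.*

*Proof.* (a) For $\sigma\le t<\nu$ we have $|z_t^A-z_t^B|\le5K$. Hence

$$Y_t^A(s)\le J_t^A(s,a^*)+5K+2\delta\le z_t^A(s,\pi(s))+5K+3\delta,$$

and likewise for $B$. For large $K$ this gives $T_t^i\le z_t^i(s_t',\pi(s_t'))+6K$, where $z=0$ at $\partial$.

We claim that $z_t^i(x)\le8K\rho_t^i(x)+6K$ for $\sigma\le t\le\nu$. This holds at $\sigma$. If it holds at $t<\nu$, then (6) gives $z^i_t(x)\le8K\tau(x)$ for all $x$, so $T^i_t\le8K\tau^\pi(s'_t)+6K$. Since $z^i$ and $\rho^i$ use the same rates, the claim holds at $t+1$.

The claim gives the upper bound $\Lambda K$. Finally, $\phi_t(x)\le25$ implies $z^i_t(x)\ge-3\Lambda K$.

(b) *The targets.* Put $g=1/(\Lambda K)$ and let $\sigma\le t<\nu$. By Lemma 2, a nonterminal output $Y_t(s)$ is obtained from some $J_t(s,a)$ by raising the smaller coordinate to at most the larger one, and possibly swapping the coordinates. By (a), all these coordinates are at most $\Lambda K+1\le2\Lambda K$. So neither operation increases the distance to $\mathbf e$. Also $\|\mathbf e\|^2=8$ and $\|w_t(x)\|\le3\delta/K$. Thus, for all $s$ and $K\ge9$,

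$$\|Y_t(s)-\mathbf e\|^2\le(\sqrt{m_t}+3\delta/K)^2\le m_t+31\delta/K.$$

Adding $\bar c\mathbf 1$ to $Y_t(s)$ changes the left side by $g^2\sum_i\bar c\,(2Y_t^i(s)-4\Lambda K+\bar c)$, which is at most $-2g$ for large $K$. With $\delta\le1/(31\Lambda)$ we obtain

$$\|T_t-\mathbf e\|^2\le m_t-g.\tag{7}$$

*One update.* Write $x=x_t$, $d=T_t-z_t(x)$ and $v_t=E\{\|d\|^2|\mathcal F_t\}$. We have $\|d\|\le10$. The increment of $z(x)$ is $\Delta=(\lambda_t^Ad^A,\lambda^B_td^B)$. It satisfies

$$\|\Delta\|\le C\alpha_t\|d\|,\qquad\|E\{\Delta-\eta_td\,|\,\mathcal F_t\}\|\le C|\beta_t|\sqrt{v_t}.$$

Moreover,

$$2\langle z_t(x)-\mathbf e,d\rangle=\|T_t-\mathbf e\|^2-\phi_t(x)-\|d\|^2.$$

Together with (7), these give

$$E\{\phi_{t+1}(x)-\phi_t(x)|\mathcal F_t\}\le\eta_t(m_t-g-\phi_t(x)-v_t)+C|\beta_t|\sqrt{v_t}+C\alpha_t^2v_t.$$

For small $\delta$, the last two terms sum to at most $\eta_tv_t/2+C\zeta_t$. Put $\xi_t=\phi_{t+1}(x)-E\{\phi_{t+1}(x)|\mathcal F_t\}$. Then

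$$\phi_{t+1}(x)\le(1-\eta_t)\phi_t(x)+\eta_t(m_t-g)+\xi_t-\tfrac12\eta_tv_t+C\zeta_t.\tag{8}$$

Since $|\phi_{t+1}(x)-\phi_t(x)|\le C\alpha_t\|d\|$, we also have $|\xi_t|\le C\alpha_t$ and $E\{\xi_t^2|\mathcal F_t\}\le C\alpha_t^2v_t$.

*Blocks.* Split the visits to each pair during $[\sigma,\nu)$ into consecutive blocks. Close a block as soon as its values $\eta_t$ sum to at least one. Consider a block of visits to $x$ that starts at time $u$, which is a stopping time. With all indices restricted to this block, define

$$\Pi_t=\prod_{k\le t}(1-\eta_k),\qquad S_t=\sum_{k\le t}\frac{\xi_k-\eta_kv_k/2}{\Pi_k},\qquad R=\max(0,\sup_tS_t).$$

Because $\eta_k\le1/2$, we have $\Pi_t\ge e^{-3}$. At the end of a closed block, $\Pi_t\le e^{-1}$.

Condition 5 gives $\alpha_k\le\alpha_u$ in the block. Hence, for some constant $C_1$,

$$|\xi_k/\Pi_k|\le C_1\alpha_u,\qquad E\{(\xi_k/\Pi_k)^2|\mathcal F_k\}\le C_1\alpha_u\eta_kv_k.$$

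The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that $\exp(S_t/(2C_1\alpha_u))$ is a supermartingale, started from one. So $P(R>y|\mathcal F_u)\le e^{-y/(2C_1\alpha_u)}$ for $y\geq0$, and integration gives

$$E\{(R-g/4)^+|\mathcal F_u\}\le C\alpha_u\min(1,K\alpha_u).$$

For the first block of a pair, $\alpha_u\min(1,K\alpha_u)\le\delta$. For a later block, this quantity is at most the sum of $\chi_K(t)$ over the preceding block of the same pair, because there $\alpha_t\ge\alpha_u$ and $\sum\eta_t\ge1$. Put $D=R+C\sum_k\zeta_k$, where the sum is over the block and $C$ is $e^3$ times the constant in (8). By (6),

$$E\Big\{\sum_{\text{blocks}}(D-g/4)^+\,\Big|\,\mathcal F_\sigma\Big\}\le C\delta.\tag{9}$$

*Records.* Iterating (8) within a block, and using that $m_t$ is nondecreasing, gives

$$\phi_{t+1}(x)\le\Pi_t(\phi_u(x)+D)+(1-\Pi_t)(m_t-g).\tag{10}$$

If the update at $t$ sets a record, so that $\phi_{t+1}(x)=m_{t+1}>m_t$, then (10) implies $m_{t+1}\le\phi_u(x)+D$. In the first block of a pair, this gives

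$$m_{t+1}\le m_u+g/4+(D-g/4)^+.$$

In a later block, let $D'$ belong to the preceding block of the same pair. Applying (10) at the end of that block gives $\phi_u(x)\le m_u+D'-g/2$. Therefore

$$m_{t+1}\le m_u+(D-g/4)^++(D'-g/4)^+.$$

Either $m_u=16$, or $m_u$ is itself a record set in a block that started strictly before $u$. We can thus follow records backwards, meeting each block at most once, and each block at most once more as a predecessor. This yields

$$\sup_{\sigma\le t\le\nu}m_t\le16+|X|g/4+2\sum_{\text{blocks}}(D-g/4)^+.$$

By (9) and Markov's inequality, the probability in (b) is at most $C(\delta+1/K)$. This is at most $1/2$ for small $\delta$ and large $K_0$. $\square$

*Proof of boundedness.* Let $K_j=K_0(6\Lambda)^j$, and let $\sigma_j$ be the first time at which $|z_t|>K_j/2$. On the event $\{\sigma_j<\infty,\ |z_{\sigma_j}|\le K_j\}$, apply Lemma 4 with $\sigma_j$ and $K_j$, and call the resulting stopping time $\nu_j$. Part (a) gives $\nu_j\le\sigma_{j+1}$.

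Let $E_j$ be the part of this event on which $\nu_j<\infty$ and $m_{\nu_j}>25$. Then $E_j\in\mathcal F_{\sigma_{j+1}}$ and $P(E_j|\mathcal F_{\sigma_j})\le1/2$. By the strong law for bounded martingale differences, almost surely

$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}1_{E_j}\le\frac12.\tag{11}$$

Now consider a sample path on which $z_t$ is unbounded. All $\sigma_j$ are finite, and they tend to infinity. By (4), $|z_{t+1}|\le|z_t|+|w_t|+\max\bar c$, so $|z_{\sigma_j}|\le K_j$ for large $j$. The first three conditions in (6) hold for all large $t$. Furthermore,

$$\sum_t\chi_K(t)\le\sum_t\zeta_t+\sum_x\Big(\sum_{n\le K^2}\alpha(x,n)^2+K\sum_{n>K^2}\alpha(x,n)^3\Big)=o(\log K).$$

Since $\chi_K$ is nondecreasing in $K$,

$$\sum_{j\le N}\ \sum_{\sigma_j\le t<\sigma_{j+1}}\chi_{K_j}(t)\le\sum_t\chi_{K_N}(t)=o(N).$$

So for all but $o(N)$ indices $j\le N$, every time in $[\sigma_j,\sigma_{j+1})$ is regular.

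For each large index of this kind, $E_j$ occurs. If $\nu_j<\sigma_{j+1}$, this follows from the definition of $\nu_j$. If $\nu_j=\sigma_{j+1}$, then $|z_{\nu_j}|>3\Lambda K_j$, and Lemma 4(a) gives $m_{\nu_j}>25$. The averages in (11) therefore tend to one on this path, so such paths have probability zero. This completes the proof of Theorem 1. $\square$

## 4 Counterexamples

In this section both tables use the same rate, and the coin is still fair.

**Theorem 2.** *In each of the following cases there are an SSP with six nonterminal states and bounded rewards, initial tables, and a sampling rule that visits every pair infinitely often, such that an entry of $Q^A_t$ tends to $-\infty$ with the stated probability.*

*(a) For any given $\theta>0$ and $\omega\in(0,1/2]$, the rates are $\alpha(x,n)=\min(1,\theta n^{-\omega})$. The probability is at least $1/2$.*

*(b) The rates are suitably chosen, with $\sum_n\alpha(x,n)=\infty$ and $\sum_n\alpha(x,n)^2<\infty$ almost surely. The probability is one.*

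The sampling rule passes a point around a cycle, which raises both of its coordinates. It also makes a single update toward a distant target. It keeps the result if the coin lowered the smaller coordinate, and undoes it otherwise. The larger coordinate then grows while the smaller one stays low.

### 4.1 A Six-State Problem

We take $h=0$, so that $c=-r$ and $J=-Q$. Each action belongs to one state, and we write $(A(\cdot),B(\cdot))$ for its entries in $J$.

| State | Action | Next state | Cost |
|---|---|---|---|
| 1 | $y_1,\dots,y_M$ | 2 | 1 |
| 2 | $p$ | 1 | 0 |
| 2 | $f$ | 3 | 0 |
| 3 | $d_1$ | 6 | $\pm1$, equally likely |
| 3 | $d_2$ | 4 | 0 |
| 4 | $u_1$ | 6 | 0 |
| 4 | $u_2$ | 5 | 0 |
| 5 | $u_3$ | 6 | 0 |
| 6 | $q$ | 1 or $\partial$, equally likely | 0 |

Policies that choose $f$ are proper. Policies that choose $p$ have infinite cost from state 1. So this is an SSP.

The next lemma lets the sampling rule position $J(f)$. Every instruction to update "until" a condition holds includes at least one update.

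**Lemma 5.** *Let $K$ be large and $J(q)=(K,\ell)$ with $-1\le\ell\le K/8$. Suppose that $f,d_1,d_2,u_1,u_2,u_3$ use rates $\min(1,\theta n^{-\omega})$ with $0<\omega\le2/3$. For any $\mu\in[K/5,K/2]$, an almost surely finite sequence of updates of these six actions achieves*

$$|A(f)-K|\le2,\qquad\mu\le B(f)\le\mu+1.$$

We call this operation *setting $f$ to $\mu$*.

*Proof.* State 6 has output $(\ell,K)$. By updating $u_3,u_1,u_2$ in this order, each long enough, we bring their points arbitrarily close to $(\ell,K)$, $(\ell,K)$ and $(K,\ell)$. State 4 then has output close to $(K,K)$. So $J(d_2)$ can be brought arbitrarily close to $(K,K)$ without changing $J(d_1)$.

Under repeated updates of $d_1$, both coordinates of $J(d_1)$ eventually stay within $3/2$ of those of $(\ell,K)$. Moreover, $B(d_1)-K$ takes each strict sign infinitely often. To see this, start after the rates have dropped below one, and let $\Pi_n$ be the product of the factors $1-\lambda^B$ in the next $n$ updates. Conditionally on the coins, $(B(d_1)-K)/\Pi_n$ is a constant plus a sum of independent fair signs with coefficients $\lambda_k^B/\Pi_k$. These coefficients are almost surely unbounded, since $\log(1/\Pi_k)$ grows at least as fast as a multiple of $k^{1/3}$. By symmetry and the zero-one law, the sums are unbounded both above and below.

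We can therefore first choose the sign of $B(d_1)-K$, and then bring $J(d_2)$ so close to $(K,K)$ that this sign determines $b^*$ in state 3. In both cases $a^*=d_1$. So the output of state 3 can be placed, coordinatewise, within $3/2$ of either $(K,\ell)$ or $(K,K)$.

With the first output, update $f$ until $J(f)$ is within 2 of $(K,\ell)$ and its rate is at most $1/(2K)$. With the second output, update $f$ until $B(f)\ge\mu$. Each of these last updates raises $B(f)$ by at most one, and $A(f)$ stays within 2 of $K$. $\square$

### 4.2 The Sampling Rule

*Proof of Theorem 2(a).* Take $M\ge10^5/\theta^2$. Distances between points are measured coordinatewise. Call the process *ready at scale $K$* if:

- $J(q)=(K,\ell)$ with $-1\le\ell\le K/8$;
- $K+2<A(p)\le3K$ and $B(p)<K/2$;
- all entries of $y_1,\dots,y_M$ lie in $[0,10K]$, and all rates used so far at these actions exceed $40/K$.

Start with $J(q)=(K_*,0)$, $J(p)=(2K_*,0)$ and all other entries zero, for a large $K_*$. The process is then ready at scale $K_*$. We describe a phase that, unless it fails, leads from readiness at scale $K$ to readiness at a scale $K'\ge3K$.

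During the phase, $K+2<A(p)\le9K$ and $B(p)<K/2$ will remain true. Whenever $f$ has been set, state 2 therefore has $a^*=f$. The target of every $y_k$ is then $(1+B(f),1+A(b^*))$, so its entries stay in $[0,10K]$. When $f$ is set to $K/2$, we have $b^*=p$, and the target is

$$(1+B(f),\,1+A(p)).\tag{12}$$

To begin the phase, set $f$ to $K/2$ and update each $y_k$ until its next rate is at most $40/K$. Then carry out the following for $k=1,\dots,M$.

*Preparation.* Set $f$ to $K/2-3$ and update each $y_j$ with $j\ne k$ exactly $\lceil K^{3/2}\rceil$ times. Then set $f$ to $K/2$ and update $y_k$ the same number of times. The phase fails unless $J(y_k)$ is within $1/4$ of (12) and

$$A(y_j)\in[K/2-9/4,\ K/2-3/4]\qquad\text{for all }j\ne k.\tag{13}$$

*Rounds.* Play $\lceil100K/M\rceil$ rounds of the following form.

1. Set $f$ to $K/2$ and update $y_k$ exactly $\lceil K\rceil$ times. If $J(y_k)$ is not within $1/4$ of (12), end the round.
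2. Set $f$ to $K/5$ and update $y_k$ once. If the coin selects $B$, end the round.
3. Update $p$ until $J(p)$ is within $1/4$ of the output of state 1. The round is a *success*.

Leave both loops as soon as a success gives $A(p)\ge8K$. The phase fails if this never happens.

We first check the rates. The preparations and rounds update each $y_k$ at most

$$M\lceil K^{3/2}\rceil+\lceil100K/M\rceil(K+2)\le101K^2/M$$

times. For large $K$, at least $\theta^2K^2/600$ terms of the rate sequence lie in $[20/K,40/K]$. By the choice of $M$, all these updates have rates in that interval.

With a fixed target, each such update multiplies the expected error of each coordinate by at most $1-10/K$. By Markov's inequality, the probability that some preparation fails is $O(M^2Ke^{-10\sqrt K})$.

Next consider a success. Before step 2, $A(y_k)\in[K/2+3/4,K/2+9/4]$. Step 2 lowers this entry by at least $(20/K)(3K/10-5/4)\ge5$ and leaves $B(y_k)$ unchanged. By (13), state 1 now has $a^*=y_k$. Its output is $(B(y_k),A(y_j))$ for some $j$, possibly $j=k$, and $A(y_j)\le K/2-3/4$. Step 3 thus raises $A(p)$ by an amount in $[1/2,3/2]$ and keeps $B(p)<K/2$. This verifies the bounds on $J(p)$ used above. It also shows that at most $14K$ successes are needed.

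Step 2 moves an entry by at most $(40/K)\cdot10K=400$. By induction, at the start of each round $A(y_k)$ is within 401 of the interval $[K/2+1,K/2+2]$, and $B(y_k)$ is within 401 of $1+A(p)$. Step 1 therefore ends the round with conditional probability at most $8\cdot402\,e^{-10}<1/2$. So each round succeeds with conditional probability at least $1/4$. At least $100K$ rounds are available. By Hoeffding's inequality, the probability that they are used up with too few successes is at most $e^{-2K}$.

After the last success, the output of state 1 lies in $[8K-1/4,8K+7/4]\times[0,K/2]$. Update $q$ until $J(q)$ is within 1 of half this output. This takes finitely many updates by Lemma 3. Then $K'=A(q)\in[4K-2,4K+2]$ and $-1\le B(q)\le K/4+1\le K'/8$. All rates used at the actions $y_k$ were at least $20/K>40/K'$. So the process is ready at scale $K'$.

The successive scales are at least $3^jK_*$, so the failure probabilities sum to less than $1/2$ when $K_*$ is large. After a failure, we visit all pairs cyclically forever. If there is no failure, every pair is visited in every phase and $A(p)\to\infty$. $\square$

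*Proof of Theorem 2(b).* Take $M=1$. Use the rate $n^{-2/3}$ at the $n$th visit to a pair, except that the single update of $y_1$ in step 2 uses the rate $20/K$. Omit the opening updates, the preparation, the limit on the number of rounds, and the requirement on past rates in the definition of readiness. In step 1, update $y_1$ until it is within $1/4$ of (12).

Each round now succeeds with probability $1/2$. By the same calculations, every phase ends almost surely and $A(p)\to\infty$. A phase at scale $K$ uses the exceptional rate at most $28K$ times in expectation. The expected sum of the squares of all exceptional rates is thus at most $\sum_j28\cdot400/(3^jK_*)<\infty$. No two consecutive visits to $y_1$ are exceptional, so the rates of every pair have an infinite sum. $\square$

## 5 Discussion

The divergence in Theorem 2 needs both the second table and the absence of discounting. For $\gamma<1$ and bounded rewards, the proof in Section 3.1 applies to all the rates in Theorem 2, by Lemma 3.

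Q-learning converges in SSPs with the rates in (b) by [6]. With bounded rewards it also converges with the rates in (a). To see this, define $w$, $z$ and $\rho$ for a single table. By Lemma 3, eventually $|w_t|\le1$ and $\rho_t\le\tau-3/4$. From then on, every target is at least $\min(0,\min_xz_t(x))$, so $z_t$ is bounded below. Every target is also at most $z_t(s',\pi(s'))+6K$ for a large $K$, so the induction in Lemma 4(a) bounds $z_t$ above. The one-table version of (5) and the last paragraph of Section 3.1 then give convergence.

Some restriction on improper policies is needed in Theorem 1. Consider one state with a loop and an exit, both with reward zero. If both tables start with value one for the loop and zero for the exit, they never change.

The sampling rules in Theorem 2 are adaptive and need to reset the process to a chosen state, and the initial tables are chosen for the construction. The theorem therefore limits what can be guaranteed in the general asynchronous model. It does not show that divergence is typical under $\epsilon$-greedy exploration.

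## 6 Conclusion

Double Q-learning converges with probability one in every finite stochastic shortest path problem when its learning rates are nonincreasing, nonsummable and $o(n^{-1/2})$. The threshold $n^{-1/2}$ is sharp. Unlike for Q-learning, the usual summability conditions alone do not suffice.

**Future work** It remains open whether larger learning rates are safe when episodes are never interrupted. It would also be useful to have finite-time bounds for SSPs, with the expected duration of a proper policy in the role that $1/(1-\gamma)$ plays in [7, 8].
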